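# ONE WINDOW SUFFICES: A SHORT PROOF OF THE PASSIVE ACCESS LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Auditing an exponentially tilted policy from baseline data takes about $e^d$ labeled samples, where $d$ is the optimization KL, but how much analysis does this fact need? Anonymous (2026) proves it for exponential-power scores using Laplace integrals, tail asymptotics, and a binned estimator. We give a short, self-contained proof of the full theorem. One integration by parts yields an interval that holds almost all tilted mass and on which the likelihood ratio is $e^{d+o(d)}$. The KL asymptotic, the rarity law, and both minimax bounds each follow from this interval in a few lines. The tilt's normalizing constant is never estimated. The proof also gives an explicit remainder and covers every error tolerance below $1/2$.

## 1 INTRODUCTION

Optimizing a proxy score moves probability toward episodes that the baseline policy seldom produces, so a baseline archive may say little about the optimized policy. The main theorem of Anonymous (2026), the *passive access law* (Theorem 1 there), quantifies this. For an exponential tilt of a one-sided exponential-power score, the log minimax archive size and the half-mass rarity both equal the optimization KL to leading order. We call that paper the *source* and ask: *what is the least one must know about the tilted law to prove this?*

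It is enough to bound its mean distance from its mode. The log likelihood ratio is affine in the score, and its tilted mean is the KL. Locating the score therefore fixes the ratio on a window around the mode, and every claim of the theorem can be read from that window.

**Contributions.**

1. **A shorter proof (§4.1, Appendix A).** We prove both parts of the passive access law from one integration by parts, the mean value theorem, a two-point coupling, and Chebyshev's inequality. No result of the source is used.
2. **A tail-only extension (§4.2, Appendix B).** The same window argument applies whenever $-\log P(S\ge s)\sim s^\alpha/\alpha$, with no density, convexity, or curvature assumption. The first contribution does not depend on this one.

## 2 RELATED WORK

**The original proof.** The source estimates three Laplace integrals to obtain the log partition function, moments, and quantiles of the tilt (its Lemma 5.2). It combines these with a survival asymptotic (Lemma 5.1), local mass estimates (Lemma 5.3), and the Neyman–Pearson lemma (Proposition 4.3). Its upper bound bins the scores and controls bin counts, bin averages, and within-bin bias separately (Theorem 5.4). We keep its no-hit argument, which is the classical two-point method (Tsybakov, 2009; Li et al., 2015), and its idea of hiding a Lipschitz perturbation in a rare region.

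**Importance sampling and typical sets.** The closest general result is Theorem 1.1 of Chatterjee & Diaconis (2018): importance sampling needs about $e^d$ draws when the log ratio concentrates. Our upper bound is an instance of the truncation idea found there, in Ionides (2008), and in Block & Shetty (2026). Citing their theorem would remove the source's bins, but it would leave the concentration and the value of $d$ to be established. Their converse also concerns importance-sampling estimators rather than arbitrary auditors. Our rarity calculation is the typical-set argument behind the Chernoff–Stein lemma (Cover & Thomas, 2006).

**Tilted laws and distance to the mode.** Sharp asymptotics for tilted moments are known from Laplace-type expansions (Biret et al., 2013; Asmussen et al., 2017). Kasahara (1978) relates logarithmic tails to log partition functions, and Lemma B.1 is a statement of that type. Our integration by parts is the density form of Stein's identity (Stein et al., 2004). Bounds on the distance to the mode are standard for strongly convex potentials (Durmus & Moulines, 2019, Proposition 1), and Lemma A.1 is a first-moment variant for $s^\alpha/\alpha$, which is strongly convex on $[0,\infty)$ only when $\alpha=2$. None of these tools is new. Our observation is that this one first-moment bound replaces all the asymptotic analysis in the passive access law.

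## 3 PASSIVE AUDITING: SETUP

**Distribution shift and audit target.** We use the source's model. The baseline and optimized episode laws are $\mu$ and $q\ll\mu$. An unknown measurable target curve $m$, with values in $[0,1]$, has shift $\Delta_q(m)=\mathbb E_q m-\mathbb E_\mu m$.

**Audit resources.** An archive consists of $n$ iid episodes $O_i\sim\mu$ with labels $Y_i$. One label experiment is fixed throughout: either $Y_i=m(O_i)$, or the $Y_i$ are conditionally independent Bernoulli variables with means $m(O_i)$. An auditor knows $\mu$ and $q$ and may use an independent random seed. It is *$(\epsilon,\delta)$-accurate for $m$* if its output is within $\epsilon$ of $\Delta_q(m)$ with probability at least $1-\delta$.

**Exact score tilts.** When the episode is a real score $S$ with baseline law $P$, the tilt at $t>0$ and its KL are given by

$$W(s)=\frac{dQ_t}{dP}(s)=e^{ts-\Lambda(t)},\qquad \Lambda(t)=\log\mathbb E_Pe^{tS},\qquad d=d(t)=\mathbb E_{Q_t}\log W.$$

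Write $\theta_t(f)=\mathbb E_{Q_t}f-\mathbb E_Pf$, and let $\mathcal F_L$ be the class of $L$-Lipschitz curves with values in $[0,1]$. The archive complexity $n^*_{\rm base}=n^*_{\rm base}(t,\epsilon,\delta;\mathcal F_L)$ is the least $n$ at which a single auditor is $(\epsilon,\delta)$-accurate for every $f\in\mathcal F_L$.

**Rarity.** For $\eta\in(0,1)$, put

$$r_\eta(t)=-\log\inf\{\mathbb E_P\varphi:\ 0\le\varphi\le1,\ \mathbb E_{Q_t}\varphi\ge\eta\}.$$

The half-mass rarity is $r_{1/2}(t)$. Logarithms are natural, and $[u]_+=\max\{u,0\}$.

## 4 THE ACCESS BARRIER

### 4.1 Passive Archives

How many baseline episodes does an audit need? Part (a) below holds for any shift. Part (b) identifies the rate for exponential-power tilts.

**Theorem 1 (Passive access law).**

*(a) (No-hit bound) Let $\delta\in(0,\frac12)$. Let $m_0,m_1$ coincide off a measurable set $A$ of baseline mass $p$, with $|\Delta_q(m_1)-\Delta_q(m_0)|>2\epsilon$. If an auditor using $n$ episodes is $(\epsilon,\delta)$-accurate for both curves, then $(1-p)^n\le2\delta$. This is impossible when $p=0$, and it forces $n\ge\frac1{2p}\log\frac1{2\delta}$ when $0<p\le\frac12$.*

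*(b) (One-sided exponential-power tilt) Let $\alpha>1$ and let $P$ have density $Z_\alpha^{-1}e^{-s^\alpha/\alpha}$ on $[0,\infty)$. Fix $L\in(0,\infty)$, $\epsilon,\delta\in(0,\frac12)$, and $\eta\in(0,1)$. Put $s_t=t^{1/(\alpha-1)}$ and $R=t\sqrt{s_t}$. As $t\to\infty$,*

$$d(t)=\tfrac1\alpha t^{\alpha/(\alpha-1)}+O(R),\qquad r_\eta(t)=d(t)+O(R),\qquad \log n^*_{\rm base}=d(t)+O(R),$$

*and $R=O\big(d(t)^{1-1/(2\alpha)}\big)=o(d(t))$.*

This contains the source's Theorem 1, whose part (b) takes $\eta=\frac12$, $\delta<\frac14$, and $\epsilon$ below some $\epsilon_0(L,\alpha)$, with remainder $o(d)$. The value $\epsilon_0=\frac12$ is the largest possible. For $\epsilon>\frac12$, the estimate $\frac12-n^{-1}\sum_iY_i$ is accurate at an archive size independent of $t$.

The proof uses the window $I=[s_t-\sqrt{s_t},\,s_t+\sqrt{s_t}]$. Integration by parts shows that $Q_t(I)\to1$ and that $|\log W-d|\le2R$ on $I$. Computing $P(I)$ in two ways then gives $d$. A tent function supported on $I$ gives the lower bound, and importance weights restricted to $I$ give the upper bound. Appendix A contains the whole argument.

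### 4.2 Beyond the Exact Density

Does the form of the density matter? It is used only to locate the tilted score and to evaluate $d$. At leading order, the logarithmic tail determines both.

**Theorem 2 (Tail-only extension).** *Let $\alpha>1$ and let $P$ be any law on $\mathbb R$ with $-\log P(S\ge s)\sim s^\alpha/\alpha$ as $s\to\infty$. For fixed $L,\epsilon,\delta,\eta$ as in Theorem 1(b), as $t\to\infty$,*

$$\log n^*_{\rm base}\sim r_\eta(t)\sim d(t)\sim\tfrac1\alpha t^{\alpha/(\alpha-1)}.$$

Any right-tail density $e^{-(1+o(1))s^\alpha/\alpha}$ satisfies the hypothesis. Theorem 2 therefore includes the archive-complexity conclusion of the source's regular-tail extension (Theorem 5.6 there).

## 5 DISCUSSION AND LIMITATIONS

**What is simplified.** The table compares the two proofs of Theorem 1(b).

| Step | Source | This note |
|---|---|---|
| Locate $Q_t$ | Three Laplace integrals, each split into three regions | One integration by parts |
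| Evaluate $d$ | Asymptotics of $\Lambda(t)$ | Compute $P(I)$ in two ways |
| Rarity | Neyman–Pearson, quantiles, survival asymptotic | Bounds on $W$ over $I$ |
| Lower bound | Ramp at a quantile, survival asymptotic | Tent on $I$ |
| Upper bound | Bins, local masses, Chernoff, Hoeffding, union bound | One average, Chebyshev |

**Limitations.** We do not optimize the remainder $R$. Chebyshev's inequality costs a factor $1/\delta$ in archive size where the source pays a logarithmic one, which does not affect the theorem because $\delta$ is fixed. The source's active access law and representation duality are separate results and are not treated here.

## A COMPLETE PROOFS: PASSIVE ACCESS

### A.1 No-hit lower bound

**Proof of Theorem 1(a).** Run the auditor for both curves on the same episodes and seed. For Bernoulli labels, also share independent uniform variables $\xi_i$ and set $Y_i=\mathbf 1\{\xi_i\le m_j(O_i)\}$. With probability $(1-p)^n$ no episode lies in $A$. The two runs then return the same number, which cannot be within $\epsilon$ of both shifts. Each run fails with probability at most $\delta$, so $(1-p)^n\le2\delta$. The remaining claims follow from $2\delta<1$ and from $1-p\ge e^{-2p}$ on $[0,\frac12]$. □

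### A.2 The window

In the rest of this appendix, $P$ is the exponential-power law and $t$ is sufficiently large. Recall that $s_t^{\alpha-1}=t$.

**Lemma A.1 (Distance to the mode).** $\mathbb E_{Q_t}|S-s_t|=O(s_t^{1-\alpha/2})=o(\sqrt{s_t})$.

**Proof.** The density $q_t$ of $Q_t$ satisfies $q_t'(s)=-(s^{\alpha-1}-t)q_t(s)$ and decays faster than any power of $s$. Put $\psi(s)=(s-s_t)(s^{\alpha-1}-t)$, which is nonnegative because its factors have the same sign. Integration by parts gives

$$\mathbb E_{Q_t}\psi=-\int_0^\infty(s-s_t)\,q_t'(s)\,ds=1-s_tq_t(0)\le1.$$

Let $h=s_t^{1-\alpha/2}$, so that $h\le s_t/2$. On $[s_t-h,s_t+h]$ the derivative of $s^{\alpha-1}$ is at least $cs_t^{\alpha-2}=c/h^2$, where $c=(\alpha-1)2^{-|\alpha-2|}$. Thus $|s^{\alpha-1}-t|\ge c/h$ at $s=s_t\pm h$, and by monotonicity whenever $|s-s_t|\ge h$. Hence

$$|s-s_t|\le h+\frac hc\,\psi(s)\qquad\text{for all }s\ge0.$$

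Taking expectations gives $\mathbb E_{Q_t}|S-s_t|\le(1+1/c)h$. Finally, $h=o(\sqrt{s_t})$ because $\alpha>1$. □

Put $w=\sqrt{s_t}$ and define

$$I=[s_t-w,\,s_t+w],\qquad f_t(s)=\Big[1-\frac{|s-s_t|}{w}\Big]_+,\qquad R=tw. \tag{1}$$

**Lemma A.2 (One window).**

1. *$Q_t(I)\ge\mathbb E_{Q_t}f_t\to1$.*
2. *$e^{d-2R}\le W\le e^{d+2R}$ on $I$. In particular, $P(I)\le e^{-d+2R}$.*
3. *$d=s_t^\alpha/\alpha+O(R)$.*

**Proof.** Item 1 follows from $\mathbf 1_I\ge f_t\ge1-|s-s_t|/w$ and $\mathbb E_{Q_t}|S-s_t|=o(w)$.

The same estimate puts $\mathbb E_{Q_t}S$ in $I$. Since $\log W$ is affine with slope $t$ and has $Q_t$-mean $d$,

$$|\log W(s)-d|=t\,|s-\mathbb E_{Q_t}S|\le2tw\qquad(s\in I).$$

Together with $P(I)=\mathbb E_{Q_t}[\mathbf 1_I/W]$, this proves item 2.

For item 3, we compute $P(I)$ in two ways. The last identity and items 1 and 2 give $-\log P(I)=d+O(R)$. On the other hand, $s^\alpha/\alpha$ has derivative $O(t)$ on $I$, so it equals $s_t^\alpha/\alpha+O(R)$ there. Integrating the baseline density over $I$ gives

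$$-\log P(I)=s_t^\alpha/\alpha+O(R)+\log\frac{Z_\alpha}{2w}=s_t^\alpha/\alpha+O(R).\qquad\square$$

### A.3 Proof of Theorem 1(b)

Item 3 of Lemma A.2 is the stated formula for $d$. Since $R=s_t^{\alpha-1/2}$, it also gives $R=O(d^{1-1/(2\alpha)})=o(d)$. Item 2 then shows that $P(I)\to0$.

**Proof: rarity.** The test $\mathbf 1_I$ is feasible by item 1, so $r_\eta\ge d-2R$ by item 2. Conversely, every feasible $\varphi$ satisfies

$$\mathbb E_P\varphi\ \ge\ \mathbb E_{Q_t}[\varphi\mathbf 1_I/W]\ \ge\ \big(\eta-Q_t(I^c)\big)e^{-d-2R}.$$

Hence $r_\eta\le d+2R+O(1)$. □

**Proof: lower bound.** The curves $0$ and $f_t$ agree off $I$, and both lie in $\mathcal F_L$ once $w\ge1/L$. Their shifts differ by $\theta_t(f_t)\ge\mathbb E_{Q_t}f_t-P(I)\to1$, which eventually exceeds $2\epsilon$. Part (a) with $A=I$ gives

$$n^*_{\rm base}\ \ge\ \tfrac12\,e^{d-2R}\log\tfrac1{2\delta}.\qquad\square$$

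**Proof: upper bound.** Use the single average

$$\widehat\theta=\frac1n\sum_{i=1}^n\big(W(S_i)\mathbf 1_I(S_i)-1\big)Y_i.$$

For any target $f$ and either label experiment, its mean is $\theta_t(f)-\mathbb E_{Q_t}[f\mathbf 1_{I^c}]$. Its absolute bias is therefore at most $Q_t(I^c)\le\epsilon/2$. Since $0\le Y_i\le1$ and $Q_t(I)\ge\frac12$, each summand has second moment at most

$$\mathbb E_P(W\mathbf 1_I-1)^2=\mathbb E_{Q_t}[W\mathbf 1_I]-2Q_t(I)+1\le e^{d+2R}.$$

Chebyshev's inequality gives $\Pr(|\widehat\theta-\theta_t(f)|>\epsilon)\le4e^{d+2R}/(n\epsilon^2)$, uniformly in $f$. Thus

$$n^*_{\rm base}\le\big\lceil4e^{d+2R}/(\epsilon^2\delta)\big\rceil.$$

The two bounds give $|\log n^*_{\rm base}-d|\le2R+O(1)$. Since $R\to\infty$, this completes the proof of Theorem 1. □

## B COMPLETE PROOFS: TAIL-ONLY EXTENSION

**Lemma B.1 (Location and KL from the tail).** *Under the hypothesis of Theorem 2, with $s_t=t^{1/(\alpha-1)}$, we have $\mathbb E_{Q_t}|S-s_t|=o(s_t)$ and $d\sim s_t^\alpha/\alpha$.*

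**Proof.** Put $\lambda=ts_t=s_t^\alpha$, $U=S/s_t$, and $V(u)=[u]_+^\alpha/\alpha$. Write $\mathbb E$ for $\mathbb E_{Q_t}$. The tail hypothesis makes $M_c=\mathbb E_Pe^{cV(S)}$ finite for each $c\in(0,1)$. Hence $\Lambda$ is finite on $(0,\infty)$, and $Q_t$ has all moments.

Jensen's inequality gives the usual Gibbs variational bound

$$c\lambda\,\mathbb EV(U)-d=\mathbb E\log\frac{e^{cV(S)}}{W}\le\log M_c.$$

Also $d=\lambda\mathbb EU-\Lambda(t)$, and $\Lambda(t)\ge ts_t+\log P(S\ge s_t)=\lambda(1-1/\alpha+o(1))$. So for each fixed $c\in(0,1)$,

$$c\,\mathbb EV(U)-o(1)\ \le\ d/\lambda\ \le\ \mathbb EU-1+1/\alpha+o(1). \tag{2}$$

Since $u\le V(u)/4+C_\alpha$ for all real $u$, the case $c=\frac12$ shows that $\mathbb EV(U)$ stays bounded. The function $G(u)=V(u)-u+1-1/\alpha$ is convex, nonnegative, and zero only at $1$. By (2), $\mathbb EG(U)\le(1-c)\mathbb EV(U)+o(1)$. Letting $t\to\infty$ and then $c\uparrow1$ gives $\mathbb EG(U)\to0$.

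For each $\gamma>0$, convexity supplies a constant $K_\gamma$ with $|u-1|\le\gamma+K_\gamma G(u)$ for all $u$. Hence $\mathbb E|U-1|\to0$, which is the first claim. It follows that $\mathbb EU\to1$ and $\mathbb EV(U)=\mathbb EG(U)+\mathbb EU-1+1/\alpha\to1/\alpha$. Now (2) with $c\uparrow1$ gives $d/\lambda\to1/\alpha$. □

**Proof of Theorem 2.** In (1), take $w=\big(s_t(1+\mathbb E_{Q_t}|S-s_t|)\big)^{1/2}$. Lemma B.1 gives the asymptotic for $d$ and shows that $w\to\infty$, $\mathbb E_{Q_t}|S-s_t|=o(w)$, and $R=tw=o(d)$. Items 1 and 2 of Lemma A.2 used only $\mathbb E_{Q_t}|S-s_t|=o(w)$, so they still hold, and $P(I)\to0$. The rarity, lower-bound, and upper-bound arguments of Appendix A.3 use only these facts. They give $r_\eta=d+O(R)$ and $\log n^*_{\rm base}=d+O(R)$. □
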